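\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\mv}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title[Which games admit chaos induced by comparisons?]
{Which games with a unique interior equilibrium\\ admit chaos induced by comparisons?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In discrete time, every $2\times2$ anti-coordination game admits a revision protocol with chaotic dynamics. We determine which games share this property among all symmetric $n\times n$ games with a unique interior Nash equilibrium. If there is a norm in which switches to better strategies never bring the population closer to the equilibrium, then all trajectories of all imitative and innovative protocols converge, for every step $\delta$ for which the dynamics is well defined. If there is no such norm, then for every $\delta$ some innovative protocol is Li--Yorke chaotic and has positive Lyapunov exponents almost everywhere on an open set. We make the criterion explicit for partnership games and for games with three strategies. In particular, on an open set of $3\times3$ \emph{coordination} games innovation can be chaotic, while imitation always converges.
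\end{abstract}
\maketitle

\section{Introduction}

Evolutionary game theory derives the behavior of a population from a revision protocol, the rule by which agents abandon their strategies for better ones. A modeler usually knows the payoffs much better than this rule. The most useful predictions are therefore those that hold for a whole class of protocols. In continuous time such predictions are available for potential games and, under additional conditions on the protocol, for stable games \cite{San,HS09}.

Bielawski, Cholewa and Falniowski \cite{BCF} showed that they fail in discrete time. For every $2\times2$ anti-coordination game one can find a protocol and a step for which the dynamics is Li--Yorke chaotic. Their constructions use both imitative protocols, where agents copy others, and innovative protocols, where agents compare strategies directly.

Since the protocol is chosen after the game, this theorem describes a property of the game. With two strategies its source is clear: in an anti-coordination game the population moves toward the equilibrium and can overshoot it, whereas in a coordination game it moves away monotonically. With more strategies it is not clear what should replace this distinction. We are led to ask:

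\begin{center}
\it Which games admit a chaotic revision protocol, and what happens in those that do not?\\ Is the answer the same for imitation and for innovation?
\end{center}

\head{Our contributions.}
We consider symmetric random matching in an $n\times n$ game with a unique interior Nash equilibrium, and the two classes of protocols used in \cite{BCF}. To each pair of strategies we attach a linear projection, which moves agents between them until their payoffs are equal. We call the game \emph{reinforcing} if, within each pair, a strategy improves relative to the other when it takes agents from it, and the products of these projections form a bounded set.

This property decides between two extremes (Theorem~\ref{thm:main}). In a reinforcing game every trajectory converges, whatever the protocol and the admissible step. Every other game admits, for every step, a chaotic innovative protocol whose switch rates are given by one function of the payoff gain. This function depends on the game and the step and need not be monotone. The chaos is observable, in that it affects almost every initial state in an open set.

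For three strategies the criterion becomes a short list of inequalities (Theorem~\ref{thm:three}), which shows that chaos does not need anti-coordination. A cyclic coordination game with miscoordination costs $\alpha,\beta>0$ admits a chaotic protocol exactly when one cost is more than twice the other. In contrast, imitation converges in every $3\times3$ coordination game with an interior equilibrium (Theorem~\ref{thm:imit}). It was asked in \cite{BCF} whether innovation is less prone to chaos than imitation, and no difference was found there. Among our games, those that admit chaos under imitation also admit it under innovation, and for three strategies the converse fails on an open set.

Finally, a partnership game is reinforcing exactly when its potential is strictly convex. If it is not, Li--Yorke chaos can be produced by imitation, and also by innovation with strictly increasing switch rates (Theorem~\ref{thm:partner}).

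\head{Related work.}
The closest work is \cite{BCF}, whose Theorem~1 we extend to $n$ strategies and complete by a converse. Most other results on chaos concern a fixed rule, such as proportional imitation \cite{VRS,FM} or multiplicative weights \cite{PPP,CFMP}; see \cite{BCFMP} for a recent statistical approach. Cheung and Tao \cite{CT} characterize Lyapunov chaos in bimatrix games, for particular learning algorithms and in terms of volume expansion in the space of cumulative payoffs. Our question is closer in spirit to the finite improvement property of Monderer and Shapley \cite{MS}, except that here masses of agents move simultaneously. In continuous time, imitation and innovation are known to differ in their treatment of dominated strategies \cite{HS11}.

Several of our tools are classical. The link between bounded matrix semigroups, common norms and spectral radii goes back to \cite{RS,BW}, and the trace argument we use is standard \cite{RR}. Common norms for oblique projections appear in the Skorokhod problem \cite{DI}, and related stability questions in desynchronized systems \cite{Koz}. Creating entropy by fine oscillations near a periodic orbit is an idea of Yano \cite{Yano}. That monotone responses can generate chaos is known from the cobweb model \cite{Hom}.

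Section~\ref{sec:set} describes the model, and Section~\ref{sec:rev} collects tools from dynamical systems. Section~\ref{sec:main} contains the classification. Sections~\ref{sec:three} and~\ref{sec:partner} treat games with three strategies and partnership games. Proofs for these three sections are in the appendices.

\section{Settings}\label{sec:set}

A continuum of agents chooses from $\A=\{1,\dots,n\}$, $n\ge2$. The state of the population is a point $x$ of the unit simplex $\X\subset\R^n$, whose tangent space is $T=\{v:\sum_iv_i=0\}$. For $S\subset\A$, the face $\X_S$ and the subspace $T_S$ consist of those elements of $\X$ and $T$ that vanish outside $S$. The Euclidean norm is $|\cdot|$. Interiors and volumes are taken in the affine hull of $\X$.

\head{Game.}
Agents are randomly matched in a symmetric game with payoff matrix $M$, so the payoff vector is $u(x)=Mx$. Put
\[
a_{ij}=e_j-e_i,\qquad \ell_{ij}(v)=a_{ij}^\top Mv,\qquad
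c_{ij}=\ell_{ij}(a_{ij})=M_{ii}+M_{jj}-M_{ij}-M_{ji}.
\]
Thus $\ell_{ij}(x)=u_j(x)-u_i(x)$ is the gain from replacing $i$ by $j$. The game is \emph{nondegenerate} if the bilinear form $z^\top Mv$ is nondegenerate on $T$, that is, if $Mv$ is a nonconstant vector for each $v\in T\setminus\{0\}$. At an interior Nash equilibrium $p$ all $\ell_{ij}$ vanish. Hence $p$ is the only interior equilibrium if and only if the game is nondegenerate. Boundary equilibria are allowed. We speak of a \emph{partnership game} if $M=M^\top$, and of a \emph{coordination game} if $M_{ii}>M_{ji}$ for all $j\ne i$.

\head{Revision protocols.}
A protocol consists of Lipschitz switch rates $\rho_{ij}\colon\X\to[0,\infty)$. As in \cite{BCF}, it is \emph{innovative} if
\begin{equation}\tag{innov}
\rho_{ij}(x)>0\iff u_j(x)>u_i(x).
\end{equation}
It is \emph{imitative} if $\rho_{ij}=x_jr_{ij}$, where the $r_{ij}\ge0$ are Lipschitz and, at every state and for all $i,j,k$,
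\begin{equation}\label{imit}\tag{imit}
u_j\ge u_i\iff r_{kj}-r_{jk}\ge r_{ki}-r_{ik}.
\end{equation}

\head{Dynamics.}
For a step $\delta>0$, the net flow from $i$ to $j$ is $\nu_{ij}=\delta(x_i\rho_{ij}-x_j\rho_{ji})$, and the next state is
\begin{equation}\tag{map}
F(x)=x+\sum_{i<j}\nu_{ij}(x)\,a_{ij}.
\end{equation}
The step is \emph{admissible} if $F(\X)\subset\X$. This holds, for instance, if $\delta\sum_{j\ne i}\rho_{ij}\le1$ for all $i$. From the definitions, with $k=i$ in \eqref{imit}, we get
\begin{equation}\label{flow}
\nu_{ij}(x)>0\iff u_j(x)>u_i(x)\ \text{ and }\
\begin{cases}x_i>0&\text{(innovation)},\\ x_ix_j>0&\text{(imitation)}.\end{cases}
\end{equation}
Since $u(x)\cdot(F(x)-x)=\sum_{i<j}\nu_{ij}(x)\ell_{ij}(x)$, a state is fixed exactly when all net flows vanish. Under innovation the fixed points are the Nash equilibria. Under imitation they are the states where all strategies in use earn the same.

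\section{Tools from discrete-time dynamical systems}\label{sec:rev}

A continuous map $f\colon\X\to\X$ is \emph{Li--Yorke chaotic} if there is an uncountable set in which any two distinct points satisfy
\[
\liminf_{t\to\infty}|f^t(x)-f^t(y)|=0<\limsup_{t\to\infty}|f^t(x)-f^t(y)|.
\]
A continuous interval map with a point of period three is Li--Yorke chaotic and has points of all periods \cite{LY}. A continuous self-map of a compact metric space with positive topological entropy is Li--Yorke chaotic \cite{BGKM}.

Both kinds of chaos can be confined to a null set, so we use a stronger property. Let $d=n-1$ and $\Lambda>2$. A \emph{$\Lambda$-expanding region} is a set $U\subset\X$ with nonempty interior and $f(U)\subset U$, which is a finite union of compact \emph{pieces} such that
\begin{itemize}
\item no point belongs to more than $2^d$ pieces;
\item $|f(x)-f(y)|\ge\Lambda|x-y|$ whenever $x$ and $y$ lie in the same piece.
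\end{itemize}

\begin{proposition}\label{prop:region}
Let $U$ be a $\Lambda$-expanding region of a Lipschitz map $f\colon\X\to\X$. Then:
\begin{enumerate}
\item $f$ has topological entropy at least $d\log(\Lambda/2)$ and is Li--Yorke chaotic;
\item there is $\eps>0$ such that, for each $x\in U$, almost all $y\in U$ satisfy $\limsup_t|f^t(x)-f^t(y)|\ge\eps$;
\item for almost all $x\in U$ we have $|Df^t(x)v|\ge\Lambda^t|v|$ for all $t\ge1$ and $v\in T$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a piece $C$ and a Borel set $Z$ we have $\vol(C\cap f^{-1}Z)\le\Lambda^{-d}\vol Z$. In particular, null sets have null preimages in $U$. By compactness, there is $\eps>0$ such that each closed $\eps$-ball meets at most $2^d$ pieces. Let
\[
B_m(x)=\{y\in U:|f^t(x)-f^t(y)|\le\eps\text{ for }0\le t<m\}.
\]
The set $B_{m+1}(x)$ meets at most $2^d$ pieces and is mapped into $B_m(f(x))$. By induction,
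$\vol B_m(x)\le(2/\Lambda)^{dm}\vol U$. At least $(\Lambda/2)^{dm}$ such sets are needed to cover $U$, which gives (1). A point $y$ violating (2) satisfies $f^t(y)\in\bigcap_mB_m(f^t(x))$ for some $t$, and these intersections are null. This gives (2).

Almost every $x\in U$ is a point of differentiability of $f$ and a density point of a piece containing it. At such a point $|Df(x)v|\ge\Lambda|v|$ for all $v\in T$. Almost every trajectory in $U$ consists of such points, which gives (3).
\end{proof}

For convergence we need another notion. A nonempty compact set $\Omega=f(\Omega)$ is \emph{chain transitive} if for all $x,y\in\Omega$ and $\eps>0$ there are points $x=x^0,\dots,x^m=y$ of $\Omega$, $m\ge1$, with $|f(x^t)-x^{t+1}|<\eps$. The limit set of any forward or backward orbit is chain transitive \cite[Lemma~2.1]{HSZ}. A \emph{connection} is a nonconstant full orbit $(x^t)_{t\in\mathbb Z}$ that converges to fixed points in both time directions. A \emph{loop} is a finite cyclic sequence of connections, each starting where the previous one ends. Together with its fixed points, a loop is chain transitive. The following facts are standard, cf.\ \cite{HSZ}.

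\begin{lemma}\label{lem:chain}
Let $\Omega$ be chain transitive.
\begin{enumerate}
\item If $V\colon\Omega\to\R$ is continuous, $V\circ f\ge V$, and $V$ takes finitely many values on $\{V\circ f=V\}$, then $V$ is constant.
\item Suppose that $\Omega$ has more than one point and finitely many fixed points, and that every nonconstant full orbit in $\Omega$ is a connection. Then $\Omega$ contains a loop.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Otherwise choose $c\in(\min V,\max V)$ different from those finitely many values. The compact set $\{V\ge c\}$ is mapped into $\{V>c\}$, so sufficiently fine chains cannot leave it, a contradiction.

(2) It suffices to show that a connection in $\Omega$ starts at each fixed point $q\in\Omega$. Take a closed ball $B$ around $q$ that contains no other fixed point of $\Omega$ and misses some $y\in\Omega$. Join $q$ to $y$ by finer and finer chains. Extend each chain backward by the constant $q$, and give index $0$ to its first point outside $B$. A diagonal limit is a backward orbit with $x^0\ne q$ and $x^t\in B$ for $t<0$. It extends to a connection starting at $q$.
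\end{proof}

\section{Chaos or convergence}\label{sec:main}

Define linear maps of $T$ by
\[
N_{ij}v=\ell_{ij}(v)\,a_{ij},\qquad \Pi_{ij}=I-\frac{N_{ij}}{c_{ij}}\quad(\text{if }c_{ij}\ne0).
\]
We have $N_{ij}=N_{ji}$ and $N_{ij}^2=c_{ij}N_{ij}$, so $\Pi_{ij}$ is the projection along $a_{ij}$ onto $\ker\ell_{ij}$. Applied to a deviation $x-p$ from an interior equilibrium, it transfers mass between $i$ and $j$ until they earn the same, ignoring nonnegativity constraints. The game is \emph{reinforcing} if $c_{ij}>0$ for all $i\ne j$ and the set of all finite products of the $\Pi_{ij}$ is bounded.

\begin{theorem}\label{thm:main}
Consider an $n\times n$ game with a unique interior Nash equilibrium $p$.
\begin{enumerate}
\item If the game is reinforcing, then for every innovative or imitative protocol and every admissible $\delta$, every trajectory converges to a fixed point.
\item If it is not, let $\delta>0$, $\Lambda>2$ and a neighborhood $O$ of $p$ be given. Then there is an innovative protocol $\rho_{ij}=\varphi(u_j-u_i)$, with $\delta\varphi\le1/n$, such that $F$ has a $\Lambda$-expanding region in $O$. In particular, $F$ is Li--Yorke chaotic and has all the properties in Proposition~\ref{prop:region}.
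\end{enumerate}
\end{theorem}

Thus, in this class of games, one nonconvergent trajectory of one protocol implies that some protocol is observably chaotic, with entropy as large as we wish.

\subsection{Skeleton of the proof of Theorem~\ref{thm:main}}
The proof has three steps.

\head{Step 1. A norm or a cycle.}
For weights $w=(w_{ij})$ indexed by unordered pairs, let $N_w=\sum_{i<j}w_{ij}N_{ij}$. Inequalities for $w$ are entrywise. A transfer of agents from worse to better strategies changes $v=x-p$ into $(I+N_w)v$ for some $w\ge0$. Conversely, every $w\ge0$ describes such a transfer once $v$ is scaled down enough.

Write $v\mv v'$ if $v\ne0$ and $v'=(I+N_w)v$ for some $w>0$. A \emph{comparison cycle} is a sequence $v_0\mv v_1\mv\dots\mv v_k=v_0$, $k\ge1$.

\begin{proposition}\label{prop:alt}
For a nondegenerate game the following are equivalent:
\begin{itemize}
\item[(i)] the game is reinforcing;
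\item[(ii)] there is a norm on $T$ such that
\begin{equation}\label{norm}
\|(I+N_w)v\|\ge\|v\|\qquad\text{for all }v\in T,\ w\ge0;
\end{equation}
\item[(iii)] there is no comparison cycle.
\end{itemize}
Every norm as in \textup{(ii)} satisfies $\|\Pi_{ij}v\|\le\|v\|$.
\end{proposition}

\head{Step 2. A norm forces convergence.}
The distance $\|x-p\|$ does not decrease along trajectories. It may, however, be constant on whole faces of the simplex, so we must exclude cycling along the boundary. We do this by following a supporting hyperplane of the norm along connections. The argument does not need an interior equilibrium.

\begin{proposition}\label{prop:conv}
In a nondegenerate reinforcing game, for every innovative or imitative protocol and every admissible $\delta$, each chain transitive set of $F$ is a single point.
\end{proposition}

Applied to limit sets, this proves part (1).

\head{Step 3. A cycle produces chaos.}
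We first choose the values of $\varphi$ at finitely many points so that a comparison cycle becomes a periodic orbit. Next we choose its slopes at these points so that the orbit attracts. Finally we add a small, steep sawtooth to $\varphi$, which preserves the trapping neighborhood and makes $F$ expand inside it.

\begin{proposition}\label{prop:chaos}
If a game with a unique interior Nash equilibrium has a comparison cycle, then the conclusion of Theorem~\ref{thm:main}\textup{(2)} holds.
\end{proposition}

Together with Proposition~\ref{prop:alt}, this proves part (2). The three propositions are proved in Appendix~\ref{app:main}.

\section{Three strategies: innovation versus imitation}\label{sec:three}

For $n=3$ put $b_1=a_{23}$, $b_2=a_{31}$, $b_3=a_{12}$ and $m_{kl}=b_k^\top Mb_l$.

\begin{theorem}\label{thm:three}
A $3\times3$ game is reinforcing if and only if
\begin{gather*}
m_{kk}>0\quad\text{and}\quad|m_{kl}m_{lk}|\le m_{kk}m_{ll}\qquad\text{for all }k,l,\\
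\max\{|m_{12}m_{23}m_{31}|,\ |m_{21}m_{32}m_{13}|\}\le m_{11}m_{22}m_{33}.
\end{gather*}
\end{theorem}

For example, consider the coordination game
\begin{equation}\label{cyclic}
M=\begin{pmatrix}0&-\alpha&-\beta\\-\beta&0&-\alpha\\-\alpha&-\beta&0\end{pmatrix},\qquad\alpha,\beta>0.
\end{equation}
Here $m_{kk}=\alpha+\beta$, $m_{12}=m_{23}=m_{31}=\beta-2\alpha$ and $m_{21}=m_{32}=m_{13}=\alpha-2\beta$. Since $m_{11}m_{22}-m_{12}m_{21}=3(\alpha^2-\alpha\beta+\beta^2)>0$, the uniform state is the only interior equilibrium. Theorems~\ref{thm:main} and~\ref{thm:three} give a sharp threshold.

\begin{corollary}
If $\frac12\le\alpha/\beta\le2$, then in the game \eqref{cyclic} all trajectories converge, for all innovative and imitative protocols and all admissible steps. Otherwise the game admits a Li--Yorke chaotic innovative protocol.
\end{corollary}

The mechanism is easy to see when $\alpha>2\beta$. At $(\frac23,\frac13,0)$ a switch from $1$ to $2$ gains $(\alpha-2\beta)/3$, and such switches can lead to $(\frac13,\frac23,0)$. There a switch from $1$ to $3$ gains the same amount and can lead to $(0,\frac23,\frac13)$, a rotated copy of the first state. The second switch revives an unused strategy, which imitation cannot do. In fact imitation cannot cycle in these games at all.

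\begin{theorem}\label{thm:imit}
In a $3\times3$ coordination game with an interior Nash equilibrium, every trajectory of every imitative protocol converges, for every admissible $\delta$.
\end{theorem}

\begin{corollary}
If a game with a unique interior Nash equilibrium admits a Li--Yorke chaotic imitative protocol, then it admits a Li--Yorke chaotic innovative one. The converse fails on a nonempty open set of $3\times3$ games.
\end{corollary}

The first assertion follows from Theorem~\ref{thm:main}. For the second, take the games close to \eqref{cyclic} with $\alpha=3$ and $\beta=1$. They are coordination games with a unique interior equilibrium, and they violate the last inequality of Theorem~\ref{thm:three}. Theorems~\ref{thm:three} and~\ref{thm:imit} are proved in Appendix~\ref{app:three}.

\section{Monotone protocols leading to chaos in partnership games}\label{sec:partner}

The rates in Theorem~\ref{thm:main}(2) need not increase with the payoff gain. The same drawback is pointed out in \cite{BCF} for the innovative protocols constructed there. For partnership games, which have the potential $\frac12x^\top Mx$, it can be removed.

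\begin{theorem}\label{thm:partner}
A partnership game with a unique interior Nash equilibrium is reinforcing if and only if its potential is strictly convex on $\X$. If it is not, then for every $\delta>0$ there exist
\begin{enumerate}
\item an innovative protocol $\rho_{ij}=\varphi_{ij}(u_j-u_i)$, with every $\varphi_{ij}$ strictly increasing on $[0,\infty)$, and
\item an imitative protocol,
\end{enumerate}
for each of which $\delta$ is admissible and $F$ is Li--Yorke chaotic with periodic orbits of all periods.
\end{theorem}

\begin{remark}
Here the chaos is found on an invariant segment, and we do not claim that it is observable. Every $2\times2$ matrix becomes symmetric after adding a constant to one column, which does not change payoff differences. So Theorem~\ref{thm:partner} covers all the games of \cite{BCF}. For them the proof also gives a repelling equilibrium, with multiplier $-5$.
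\end{remark}

\begin{remark}
Theorem~\ref{thm:imit} fails for four strategies. The circulant matrix with first row $(0,-1,-3,-1)$ is both a coordination game and a partnership game, and the uniform state is an equilibrium. Its eigenvalues on $T$ are $3,3,-1$, so it admits a chaotic imitative protocol.
\end{remark}

The convergent case does not depend on exact symmetry.

\begin{proposition}\label{prop:open}
If $M$ is symmetric and positive definite on $T$, then all matrices sufficiently close to $M$ are reinforcing.
\end{proposition}

Hence, for every $n$, both alternatives of Theorem~\ref{thm:main} hold on open sets of games, for instance near $M=I$ and near $M=-I$. The proofs for this section are in Appendix~\ref{app:partner}.

\section{Conclusions and future work}

For a game with a unique interior equilibrium, the assumption that agents switch to better strategies either forces convergence or is compatible with observable chaos. The payoff matrix decides which. From three strategies on, the dividing line is not the one between coordination and anti-coordination, and for three strategies it differs for imitation and innovation.

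Several questions remain. For games without an interior equilibrium we have only the sufficient condition of Proposition~\ref{prop:conv}. For imitation alone, or for monotone rates alone, we have an exact criterion only in partnership games. Finally, we do not know whether reinforcing games with $n\ge4$ are described by finitely many polynomial inequalities. For a related stability problem no such description exists \cite{Koz}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout this appendix the game is nondegenerate. If $v\in T\setminus\{0\}$, then $Mv$ is nonconstant. The pairs with $\ell_{ij}(v)\ne0$ therefore form a complete multipartite graph on $\A$ with at least two parts. This graph is connected, so
\begin{equation}\label{span}
\text{the vectors }N_{ij}v\text{ span }T.
\end{equation}
The same holds in the complexification $T_{\mathbb C}$. By \eqref{span}, the map $(v,w)\mapsto(v,(I+N_w)v)$ is a submersion for $v\ne0$. Hence \emph{the relation $\mv$ is an open subset of $T\times T$}. Also, $N_w$ is invertible for $w>0$, because $(Mv)\cdot N_wv=\sum_{i<j}w_{ij}\ell_{ij}(v)^2$.

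\begin{proof}[Proof of Proposition~\ref{prop:alt}]
(i)$\Rightarrow$(ii). Let $\|v\|=\sup|Pv|$, where $P$ runs over the products of the $\Pi_{ij}$, including $I$. Then $\|\Pi_{ij}v\|\le\|v\|$. Given $v$, take a linear functional $\xi\le\|\cdot\|$ with $\xi(v)=\|v\|$. We have
\begin{equation}\label{support}
\xi(N_{ij}v)=c_{ij}\bigl(\|v\|-\xi(\Pi_{ij}v)\bigr)\ge0.
\end{equation}
Thus $\|(I+N_w)v\|\ge\xi(v+N_wv)\ge\|v\|$.

(ii)$\Rightarrow$(i). For $t\ge0$ the map $I+tN_{ij}$ is invertible, and its inverse has norm at most $1$. It multiplies $a_{ij}$ by $1+tc_{ij}$, so $c_{ij}\ge0$. The inverse equals $I-\frac{t}{1+tc_{ij}}N_{ij}$. Since $N_{ij}\ne0$ by nondegeneracy, boundedness excludes $c_{ij}=0$. Letting $t\to\infty$ gives $\|\Pi_{ij}\|\le1$. This also proves the last assertion.

(ii)$\Rightarrow$(iii). If $v\mv v'$, then by openness $v\mv(1-\eps)v'$ for small $\eps>0$. Hence $\|v'\|>\|v\|$, and there are no cycles.

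(iii)$\Rightarrow$(ii). Let $\mathcal S_k$ be the set of products of $k\ge1$ factors of the form $I+N_w$ with $w>0$. We claim that no $A\in\mathcal S_k$ has an eigenvalue of modulus one. Otherwise the real part of a suitable eigenvector is a vector $v_0\ne0$ with $A^mv_0\to v_0$ along a sequence $m\to\infty$. Applying the factors of $A$ periodically gives nonzero vectors $v_0\mv v_1\mv v_2\mv\cdots$ with $v_{mk}=A^mv_0$. By openness $v_{mk}\mv v_1$ for some $m\ge1$, which closes a comparison cycle.

Fix $w>0$ and an eigenvalue $\lambda$ of $N_w$. Then $\lambda\ne0$. If $\operatorname{Re}\lambda<0$, then $|1+t\lambda|=1$ for $t=-2\operatorname{Re}\lambda/|\lambda|^2>0$, contrary to the claim. So $\operatorname{Re}\lambda\ge0$ and $|1+\lambda|>1$. All eigenvalues of $(I+N_w)^k$ thus lie outside the closed unit disc. Since $\mathcal S_k$ is connected, the claim shows that the same is true of every element of $\mathcal S_k$.

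Let $\mathcal R$ be the semigroup consisting of $I$ and the inverses of the elements of $\bigcup_k\mathcal S_k$. We have shown that $|\operatorname{tr}R|\le n-1$ for $R\in\mathcal R$. A subspace of $T_{\mathbb C}$ invariant under $\mathcal R$ is invariant under all $I+N_w$ with $w>0$, hence under each $N_{ij}$. By \eqref{span} it is $\{0\}$ or $T_{\mathbb C}$. Burnside's theorem \cite{RR} says that a unital algebra of operators on a finite-dimensional complex space with no other invariant subspaces contains all operators. So $\mathcal R$ contains a basis $(R_s)$ of the operators on $T_{\mathbb C}$. The functionals $X\mapsto\operatorname{tr}(XR_s)$ are coordinates on this space, and they are bounded on $\mathcal R$. Therefore $\mathcal R$ is bounded.

Put $\|v\|=\sup_{R\in\mathcal R}|Rv|$. Each $(I+N_w)^{-1}$ with $w>0$ has norm at most $1$. This gives \eqref{norm} for $w>0$, and by continuity for $w\ge0$.
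\end{proof}

\begin{lemma}\label{lem:faces}
Under the assumptions of Proposition~\ref{prop:conv}, fix a norm satisfying \eqref{norm}.
\begin{enumerate}
\item For each nonempty $S\subset\A$, the affine hull of $\X_S$ contains exactly one point $p_S$ at which all strategies of $S$ earn the same. In particular, $F$ has finitely many fixed points.
\item Let $x\in\X$ and let $q$ lie in the affine hull of $\X$. Suppose that $u_j(q)\le u_i(q)$ whenever $F_i(x)<x_i$ and $F_j(x)>x_j$. Then $\|F(x)-q\|\ge\|x-q\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The conditions on $p_S$ form a square linear system. It suffices to show that if $v\in T_S$ and $\ell_{ij}(v)=0$ for all $i,j\in S$, then $v=0$. Let $N$ be the sum of the $N_{ij}$ over pairs in $S$, so that $Nv=0$. By nondegeneracy there is $z\in T$ such that $Mz-v$ is a constant vector. Then $\ell_{ij}(z)=v_j-v_i$, so $Nz=|S|v$ and $(I+tN)(z-t|S|v)=z$. By \eqref{norm}, $\|z-t|S|v\|\le\|z\|$ for all $t>0$. Hence $v=0$. Finally, every fixed point $x$ equals $p_{\supp x}$.

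(2) By \eqref{flow}, the positive net flows form an acyclic network. Decompose it into paths from strategies that lose mass to strategies that gain mass. This writes $F(x)-x$ as a nonnegative combination of vectors $a_{ij}$ for which $i$ loses, $j$ gains and $\ell_{ij}(x)>0$. For these pairs $\ell_{ij}(x-q)>0$. Thus $F(x)-q=(I+N_w)(x-q)$ for some $w\ge0$, and \eqref{norm} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Suppose that some chain transitive set has more than one point. Choose such a set $\Omega$ and a face $\X_S\supset\Omega$ so that $|S|$ is as small as possible. Put $V(x)=\|x-p_S\|$. By Lemma~\ref{lem:faces}(2), $V\circ F\ge V$ on $\Omega$.

Let $\Xi$ be the set of $\xi\in\R^S$ with $\xi\cdot p_S=0$ and $\xi\cdot v\le\|v\|$ for all $v\in T_S$. Then $\xi\cdot x\le V(x)$ on $\X_S$, and we say that $\xi$ \emph{supports} $x$ if equality holds. By the Hahn--Banach theorem, every $x\in\X_S$ is supported by some $\xi\in\Xi$. For $i,j\in S$ the projection $\Pi_{ij}$ preserves $T_S$. The computation \eqref{support}, with $v=x-p_S$, therefore gives
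\begin{equation}\label{order}
\xi\text{ supports }x,\quad i,j\in S,\quad u_j(x)>u_i(x)\quad\Longrightarrow\quad\xi_j\ge\xi_i.
\end{equation}

\emph{Step 1. $V$ is constant on $\Omega$.}
Let $x\in\Omega$ be a nonfixed point with $V(F(x))=V(x)$, and let $\xi$ support $x$. A strategy outside $S$ has no outflow and gains no mass, so all net flows stay within $S$. We have
\[
0\ge\xi\cdot(F(x)-x)=\sum_{\nu_{ij}(x)>0}\nu_{ij}(x)(\xi_j-\xi_i).
\]
By \eqref{order}, $\xi_i=\xi_j$ whenever $\nu_{ij}(x)>0$.

These pairs form a connected graph whose vertices include $\supp x\cup\supp F(x)$. Indeed, by \eqref{flow}, under imitation they join any two strategies in use with different payoffs. Under innovation they join each worst strategy in use to every strategy that earns more. In both cases there is at least one pair, since $x$ is not fixed. As $\xi\cdot x=V(x)$, we conclude that
\begin{equation}\label{flat}
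\xi_i=V(x)\qquad\text{for all }i\in\supp x\cup\supp F(x).
\end{equation}
In particular, $V(y)\ge\xi\cdot y=V(x)$ for $y\in\X_{\supp x}$, so $V(x)$ is the minimum of $V$ on a face. There are finitely many faces and finitely many fixed points. By Lemma~\ref{lem:chain}(1), $V$ equals a constant $\kappa$ on $\Omega$. Since $\Omega$ is not a point, $\kappa>0$. Now \eqref{flat} applies to every nonfixed point of $\Omega$.

\emph{Step 2. $\Omega$ contains a loop.}
For $\xi\in\Xi$ let $E(\xi)=\{i\in S:\xi_i=\kappa\}$. This is a proper subset of $S$, because $\xi\cdot p_S=0$. By \eqref{flat}, a nonfixed point of $\Omega$ supported by $\xi$ lies in $\X_{E(\xi)}$. Conversely, $\xi$ supports every point of $\Omega\cap\X_{E(\xi)}$, so by \eqref{flat} this set is forward invariant.

Let $(x^t)$ be a nonconstant full orbit in $\Omega$. For all sufficiently negative $t$ the point $x^t$ is not fixed, so its forward orbit lies in some $\X_{E(\xi)}$. One of the finitely many faces occurs for arbitrarily negative $t$, and it contains the whole orbit. By minimality of $|S|$, both limit sets of the orbit are single points. So the orbit is a connection, and Lemma~\ref{lem:chain}(2) provides a loop.

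\emph{Step 3. The loop lies in a smaller face.}
Let $(x^t)$ and $(y^t)$ be consecutive connections of the loop, meeting at the fixed point $q$. Suppose that $(x^t)$ lies in $\X_E$, where $E=E(\xi)$. We show that $(y^t)$ does too.

Let $\bar u$ be the common payoff at $q$ of the strategies in $\supp q$, and put
\[
\A^+=\{j:u_j(q)>\bar u\},\qquad\A^-=\{j:u_j(q)<\bar u\}.
\]
In a step taken from a state near $q$, the mass of $\A^+$ cannot decrease and the mass of $\A^-$ cannot increase. Both masses vanish at $q$. Hence $x^t$ has no mass on $\A^+$ for all large $t$, and $y^t$ has no mass on $\A^-$ for all sufficiently negative $t$.

Suppose that $E\cap\A^-=\emptyset$. Whenever $x^{t+1}$ has no mass on $\A^+$, Lemma~\ref{lem:faces}(2) gives $\|x^{t+1}-q\|\ge\|x^t-q\|$. Since $x^t\to q$, we get $x^t=q$ for large $t$, and then for all $t$ by backward induction. This is impossible for a connection.

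So there is $i\in E\cap\A^-$. Since $\xi$ supports $q$, \eqref{order} gives $\xi_j\ge\xi_i=\kappa$ for all $j\in S\setminus\A^-$. For sufficiently negative $t$ we obtain $\xi\cdot y^t\ge\kappa=V(y^t)$, so $\xi$ supports the nonfixed point $y^t$. By Step 2 the whole connection $(y^t)$ lies in $\X_E$.

Going around the loop, we find that it lies in $\X_E$. With its fixed points it is a chain transitive set with more than one point. This contradicts the minimality of $|S|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chaos}]
We construct $\psi=\delta\varphi$. The corresponding map is
\[
F(x)=x+\sum_{i\ne j}x_i\,\psi(\ell_{ij}(x))\,a_{ij}.
\]

\emph{Step 1. A periodic orbit.}
Repeat the given cycle so that its length is $k\ge n$, and read the index $t$ modulo $k$. Comparison cycles of length $k$ form an open subset of $T^k$. By nondegeneracy, the functionals $\ell_{ij}|_T$, $i<j$, are nonzero, and no two agree up to sign. After a perturbation, the numbers $|\ell_{ij}(v_t)|$, for $i<j$ and $0\le t<k$, are therefore positive and pairwise distinct. Write $v_{t+1}=(I+N_{w^t})v_t$ with $w^t>0$.

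Let $x^t=p+sv_t$ with $s>0$ small, so that these are interior states in the interior of $O$. Let $G_t$ be the set of ordered pairs $(i,j)$ with $g^t_{ij}:=\ell_{ij}(x^t)>0$. Prescribe
\[
\psi_0(g^t_{ij})=\frac{w^t_{ij}\,g^t_{ij}}{x^t_i},\qquad(i,j)\in G_t.
\]
For small $s$ these values lie in $(0,\frac1{2n})$. For any real numbers $\sigma^t_{ij}$, they extend to a Lipschitz function $\psi_0$ such that
\begin{itemize}
\item $\psi_0=0$ on $(-\infty,0]$ and $0<\psi_0<\frac1{2n}$ on $(0,\infty)$;
\item $\psi_0$ is affine with slope $\sigma^t_{ij}$ on a closed interval $J^t_{ij}\subset(0,\infty)$ centered at $g^t_{ij}$, and these intervals are disjoint.
\end{itemize}
The resulting map $F_0$ satisfies $F_0(x^t)=x^t+sN_{w^t}v_t=x^{t+1}$.

\emph{Step 2. A trapping neighborhood.}
On $T$ we have
\[
DF_0(x^t)=B_t+\sum_{(i,j)\in G_t}x_i^t\,\sigma^t_{ij}N_{ij},
\]
where $B_t$ does not depend on the slopes. By \eqref{span}, the slopes with index $t$ can be chosen so that $DF_0(x^t)$ annihilates any given nonzero vector. For $t=0,1,\dots$ in turn, let it annihilate a nonzero vector in the range of $DF_0^t(x^0)$, as long as that range is nonzero. The rank drops each time, so $DF_0^k(x^0)=0$.

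Hence $F_0^k$ maps every small closed ball $U_0$ around $x^0$ into its interior. For $t=1,\dots,k-1$ in turn, let $U_t$ be a small compact neighborhood of $F_0(U_{t-1})$ with $F_0^{k-t}(U_t)\subset\operatorname{int}U_0$. Then $F_0(U_t)\subset\operatorname{int}U_{t+1}$ for all $t$. We take these sets so small that they are disjoint, lie in $O\cap\operatorname{int}\X$, and satisfy $\ell_{ij}(U_t)\subset J^t_{ij}$ for $(i,j)\in G_t$.

\emph{Step 3. Expansion.}
Let $\tau(g)=\operatorname{dist}(g,2\mathbb Z)$. Take a Lipschitz function $\chi\colon\R\to[0,1]$ that equals $1$ on the intervals $J^t_{ij}$ with $n\in\{i,j\}$, and vanishes on the other intervals and on $(-\infty,0]$. For $0<\eta<\frac1{2n}$ and $K>0$ put
\[
\psi(g)=\psi_0(g)+\eta\,\chi(g)\,\tau(Kg).
\]
This defines an innovative protocol with $\psi\le1/n$. By nondegeneracy, $z_i=u_i-u_n$, $i<n$, are affine coordinates on $\X$. Since $\tau$ is even, on $U_t$ we have
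\[
F(x)=F_0(x)+\eta\sum_{i<n}\tau(Kz_i(x))\,\gamma_i^t(x)\,a_{ni},
\]
where $\gamma_i^t(x)=x_n$ if $(n,i)\in G_t$, and $\gamma_i^t(x)=-x_i$ otherwise. As $0\le\tau\le1$, we can fix $\eta$ so small that $F(U_t)\subset U_{t+1}$ for all $t$ and all $K$.

Cut $U=\bigcup_tU_t$ into pieces by intersecting each $U_t$ with the closed cells on which every $Kz_i$ lies between two consecutive integers. No point belongs to more than $2^{n-1}$ pieces. For $x,y$ in one piece,
\[
|\tau(Kz_i(x))-\tau(Kz_i(y))|=K|z_i(x)-z_i(y)|.
\]
The vectors $a_{ni}$ form a basis of $T$, the $|\gamma_i^t|$ are bounded away from zero on $U_t$, and $F_0$ and the $\gamma_i^t$ are Lipschitz. Therefore
\[
|F(x)-F(y)|\ge(c\eta K-C)|x-y|,
\]
with $c,C>0$ independent of $K$. For large $K$, the set $U$ is a $\Lambda$-expanding region.
\end{proof}

\section{Proofs from Section~\ref{sec:three}}\label{app:three}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
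The $m_{kk}$ are the numbers $c_{ij}$, so we may assume that they are positive. Let $\Pi_k$ be the projection associated with $b_k$. Fix an area form $\wedge$ on the plane $T$, and define $h_k\in T$ by $h_k\wedge v=b_k^\top Mv$ for all $v\in T$. The projection $\Pi_l$ fixes $h_l$ and annihilates $b_l$, so
\[
\Pi_lv=\frac{v\wedge b_l}{m_{ll}}\,h_l,\qquad\Pi_lh_k=\frac{m_{kl}}{m_{ll}}\,h_l.
\]
Give the edge $k\to l$ the weight $|m_{kl}|/m_{ll}$. Products of the projections are bounded exactly when products of weights along walks on $\{1,2,3\}$ are bounded. Every walk decomposes into simple cycles and a path with at most two edges. So boundedness holds exactly when the product along each simple cycle is at most $1$. Cycles of length one have weight $1$, and those of lengths two and three give the stated inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imit}]
Let $p$ be an interior equilibrium. Put $y_i=x_i/p_i$ and $H(x)=\min_iy_i/\max_iy_i$. For an interior state $x\ne p$, label the strategies so that $y_i\ge y_k\ge y_j$. Then $y_i>y_j$ and
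\[
x=y_kp+(y_i-y_k)p_ie_i-(y_k-y_j)p_je_j.
\]
Consequently
\[
u_i(x)-u_j(x)=(y_i-y_k)p_i(M_{ii}-M_{ji})+(y_k-y_j)p_j(M_{jj}-M_{ij})>0.
\]
Under imitation $F_i(x)/x_i=1+\delta\sum_lx_l(r_{li}-r_{il})$. So \eqref{imit} gives $F_i(x)/x_i>F_j(x)/x_j\ge0$, and hence $H(F(x))<H(x)$. The boundary of $\X$ is forward invariant, $H$ vanishes on it, and $H(p)=1$. It follows that the limit set $\Omega$ of any trajectory is $\{p\}$ or lies in the boundary.

Consider the second case. Each edge $[e_i,e_j]$ is forward invariant. On it $u_j-u_i$ is affine, negative at $e_i$ and positive at $e_j$, so it vanishes at one point $q_{ij}$. By \eqref{flow}, every nonfixed point of the edge moves away from $q_{ij}$, toward the vertex on its own side. Let $W$ be the function on the boundary that equals $0$ at the points $q_{ij}$, equals $1$ at the vertices, and is affine in between. Then $W\circ F>W$ except at these six fixed points. By Lemma~\ref{lem:chain}(1), $W$ is constant on $\Omega$. Thus $\Omega$ is a finite chain transitive set of fixed points, hence a single point.
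\end{proof}

\section{Proofs from Section~\ref{sec:partner}}\label{app:partner}

\begin{proof}[Proof of Theorem~\ref{thm:partner}]
If the potential is strictly convex, then $z^\top Mv$ is an inner product on $T$. Then $c_{ij}>0$ and the $\Pi_{ij}$ are orthogonal projections for this product, so the game is reinforcing. Otherwise we construct the two protocols. By Theorem~\ref{thm:main}(1), this also shows that the game is not reinforcing.

By nondegeneracy, $v^\top Mv$ takes a negative value on $T$. Let $v$ minimize it on $T$ subject to $\sum_iv_i^2/p_i=1$, and put $y_i=v_i/p_i$. The Lagrange condition says that $Mv+\lambda y$ is a constant vector, where $\lambda=-v^\top Mv>0$. We have $\sum_ip_iy_i=0$, and at $x=p+sv$,
\[
x_i=p_i(1+sy_i),\qquad y\cdot x=s,\qquad\ell_{ij}(x)=\lambda s(y_i-y_j).
\]
For small $\eps>0$ let
\[
f(s)=\max\Bigl\{-5s,\ \frac{s-3\eps}2\Bigr\},\qquad
\Delta(s)=s-f(s)=\min\Bigl\{6s,\ \frac{s+3\eps}2\Bigr\}.
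\]
The map $f$ sends $J=[-2\eps,10\eps]$ into itself and has the orbit $-\eps\mapsto5\eps\mapsto\eps\mapsto-\eps$. By \cite{LY}, it suffices to arrange that
\begin{equation}\label{line}
F(p+sv)=p+f(s)v\qquad\text{for }s\in J.
\end{equation}

(1) For $y_i\ne y_j$ and $s\in J$ with $s(y_i-y_j)\ge0$, set
\[
\delta\varphi_{ij}\bigl(\lambda s(y_i-y_j)\bigr)=p_j(y_i-y_j)\frac{\Delta(s)}{1+sy_i}.
\]
The slopes of $\Delta$ are at least $\frac12$, and $|\Delta|\le12\eps$ on $J$. For small $\eps$ the formula thus defines a strictly increasing Lipschitz function on an interval starting at $0$, with $\varphi_{ij}(0)=0$ and $\delta\varphi_{ij}<1/n$. Extend it to $[0,\infty)$ keeping these properties, and by zero to negative arguments. If $y_i=y_j$, take any function with these properties.

The step is admissible. At $x=p+sv$, $s\in J$, the net flows are $\nu_{ij}=p_ip_j(y_i-y_j)\Delta(s)$. Hence $F_j(x)-x_j=\sum_i\nu_{ij}=-\Delta(s)v_j$, which is \eqref{line}.

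(2) Fix a strictly increasing Lipschitz function $\Psi\colon\R\to[-\frac1{12},\frac1{12}]$ with $\Psi(z)=z/(\lambda-z)$ near $0$. Put $\Psi_i(x)=\Psi(u_i(x)-p\cdot u(x))$. The function $\vartheta(s)=\Delta(s)/s$, with $\vartheta(0)=6$, is Lipschitz on $\R$ and takes values in $[\frac12,6]$. Define
\[
\delta r_{ij}(x)=\vartheta(y\cdot x)\max\{\Psi_j(x)-\Psi_i(x),0\}.
\]
Then $\delta(r_{kj}-r_{jk})=\vartheta(y\cdot x)(\Psi_j-\Psi_k)$, so \eqref{imit} holds. The step is admissible because $\delta r_{ij}\le1$. Moreover,
\[
F_i(x)=x_i+\vartheta(y\cdot x)\,x_i\Bigl(\Psi_i-\sum_kx_k\Psi_k\Bigr).
\]
At $x=p+sv$ we have $u_i(x)-p\cdot u(x)=-\lambda sy_i$. For small $\eps$ and $s\in J$ this gives $x_i\Psi_i=-sv_i$, and so $\sum_kx_k\Psi_k=0$. Hence $F(x)=x-\Delta(s)v$, which is \eqref{line}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:open}]
Equip $T$ with the inner product $z^\top Mv$. For $M'$ close to $M$, the form $v^\top M'v$ is positive on $T\setminus\{0\}$, so all $c'_{ij}>0$.

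A \emph{word} $\omega$ is a finite sequence of pairs of strategies. Let $W=W_\omega$ be the span of its vectors $a_{ij}$, and call $\dim W$ its \emph{rank}. Let $P_\omega$ and $P'_\omega$ be the corresponding products of projections for $M$ and $M'$, with the first letter applied first. The map $P'_\omega$ preserves $W$ and is the identity on the complement $\{v\in T:a^\top M'v=0\text{ for all }a\in W\}$. This complement depends continuously on $M'$, and there are finitely many spaces $W$. So it is enough to compare $P'_\omega$ with $P_\omega$ on $W$.

We prove two statements by induction on the rank $k$:
\begin{itemize}
\item[(a)] there is $\theta_k<1$ with $\|P_\omega|_{W_\omega}\|\le\theta_k$ for all words of rank $k$;
\item[(b)] $P'_\omega\to P_\omega$ as $M'\to M$, uniformly over words of rank $k$.
\end{itemize}
Both are trivial for $k=0$. Call a word of rank $k$ \emph{minimal} if deleting its last letter lowers the rank. For minimal words, (b) follows from the induction hypothesis.

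For such a word $P_\omega=\Pi_{ij}P$, where $P$ preserves a hyperplane $W_0$ of $W$, has norm at most $\theta_{k-1}$ on it, and is the identity on $W_0^\perp$. For any operator $P$ with these properties, a vector of $W$ whose length is preserved by $\Pi_{ij}P$ is orthogonal to $W_0$ and to $a_{ij}$, so it is zero. These operators form a compact set, which gives (a) for minimal words.

Any word of rank $k$ consists of $m\ge1$ minimal words with the same span $W$, followed by a possibly empty word of lower rank. This gives (a) in general. Let $0<\eps\le(1-\theta_k)/2$ and $\theta=(1+\theta_k)/2$. For $M'$ close to $M$, each of these $m+1$ blocks changes by at most $\eps$, and the minimal ones have norm at most $\theta$ on $W$. Telescoping gives
\[
\|(P'_\omega-P_\omega)|_W\|\le2(m+1)\theta^{m-1}\eps.
\]
Since $\theta<1$, this proves (b). Finally, $\|P_\omega\|\le1$ for all words, so by (b) the products $P'_\omega$ are bounded when $M'$ is close to $M$.
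\end{proof}

\end{document}
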